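# GREEDY DISPERSION ON GRAPHS: A SHORT PROOF AND A MATCHING HARDNESS BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Tamir's theorem that the farthest point heuristic is a $\frac12$-approximation for maximizing the least distance between $p$ facilities in a compact subset of a graph. The proof numbers the optimal points in a suitable order and applies the triangle inequality once. It needs neither the auxiliary location problems of the original proof nor the disjoint balls of the simplest published proof known to us. The saving over the latter, which is itself only a few lines long, is small.

It is also shown, using known inapproximability theorems, that unless P = NP no polynomial algorithm achieves a constant larger than $\frac12$, even when all edges have unit length and every point of every edge is a feasible site. The corresponding threshold for the continuous $p$-Minimax model is shown to be 2. Both statements were conjectured by Tamir.

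**Key words.** location theory, dispersion, greedy heuristics, network center problems

**AMS subject classifications.** 90B80, 90C27, 68W25, 68Q17

## 1. Introduction

Consider a connected undirected graph $G=(V,E)$ whose edges are segments of positive length. Write $A(G)$ for the set of all points on these segments, nodes included, and $d$ for the shortest path metric on $A(G)$. For a finite nonempty set $X$ put $d(y,X)=\min\{d(y,x)\mid x\in X\}$. We deal with two models from Tamir [13]. In both, facilities are allowed to coincide.

**The (homogeneous) $p$-Maximin problem.** Given a nonempty compact set $D\subseteq A(G)$ and $p\ge2$, choose $x_1,\dots,x_p$ in $D$ so as to maximize

$$\min\{d(x_i,x_j)\mid 1\le i<j\le p\}. \tag{1.1}$$

The optimal value is denoted by $R_p$. The case $D=A(G)$ is called *continuous*.

**The continuous $p$-Minimax problem.** Choose $X=\{x_1,\dots,x_p\}$ in $A(G)$ so as to minimize

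$$\max\{d(y,X)\mid y\in A(G)\}. \tag{1.2}$$

An $\varepsilon$-approximation is a solution whose value is at least $\varepsilon$ times the optimum for (1.1), or at most $\varepsilon$ times the optimum for (1.2).

Our main subject is [13, Thm. 2.4], which states that a greedy heuristic gives a $\frac12$-approximation for (1.1). Section 2 proves it in full, without using any other result. Sections 3 and 4 are independent of that proof and establish the two conjectures in [13, Remark 2.9].

## 2. The $p$-Maximin problem

The heuristic analyzed in [13] is the farthest point rule, which Dyer and Frieze [4] and Gonzalez [5] had used for center and clustering problems.

ALGORITHM 2.1.

*Step 0.* Take any $x_1\in D$ and put $X_1=\{x_1\}$.

*Step 1.* For $j=2,\dots,p$, take any $x_j\in D$ maximizing $d(\,\cdot\,,X_{j-1})$ over $D$, and put $X_j=X_{j-1}\cup\{x_j\}$.

THEOREM 2.2 (Tamir). *The points chosen by Algorithm 2.1 satisfy*

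$$d(x_i,x_j)\ge\tfrac12R_p,\qquad 1\le i<j\le p.$$

*Proof.* Number the $p$ points of an optimal solution by letting $y_i$, for $i=1,\dots,p$ in turn, be one nearest to $x_i$ among those not yet numbered. If $i<j$, then $y_j$ was available when $y_i$ was picked, so

$$R_p\le d(y_i,y_j)\le d(y_i,x_i)+d(x_i,y_j)\le 2d(x_i,y_j).$$

This holds for every $i<j$, and hence Step 1 gives $d(x_j,X_{j-1})\ge d(y_j,X_{j-1})\ge\frac12R_p$. □

The proof covers every compact $D$, every starting point, and every way of breaking ties. It is valid in any compact metric space.

*Remark 2.3.* The proof in [13] first compares a cover problem with an open anticover problem. From this it derives an inequality between the optimal Maximin and Minimax values. It then treats $X_{p-1}$ as a feasible Minimax solution and uses the monotonicity of the distances $d(x_j,X_{j-1})$. None of these steps occurs above.

The simplest earlier proof that we know, and the closest to ours, is that of Ravi, Rosenkrantz, and Tayi [12, Thm. 2]. (They start from a diametral pair, but this is inessential; see [2].) They surround the optimal points with open balls of radius $R_p/2$ and show that the balls are disjoint. At each iteration the pigeonhole principle supplies a ball containing no chosen point, and its center is compared with the next greedy point.

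In our proof a single numbering, defined without any radius, takes the place of the balls, their disjointness, and the pigeonhole step. It names the comparison points for all iterations at once, and the rest is a direct chain of inequalities. This is the whole extent of the simplification over [12]. The two proofs rest on the same use of the triangle inequality and, when both are written tersely, are of comparable length.

*Remark 2.4.* The numbering is the nearest available partner rule familiar from online matching [10]. Nearest point maps between optimal and greedy solutions are also common in work on dispersion; see, e.g., [11, Lemma 2.1]. There the map is shown to be one-to-one by a distance estimate, whereas ours is one-to-one by construction.

## 3. Hardness of the continuous $p$-Maximin problem

For a finite set of sites, it is NP-hard to guarantee any constant larger than $\frac12$ [12]. For the continuous problem, Tamir [13, Prop. 2.1] proved hardness for $\varepsilon>\frac23$ and conjectured it for $\varepsilon>\frac12$. The obstacle is that every edge introduced by a reduction creates new sites in its interior. Grigoriev, Hartmann, Lendl, and Woeginger [6] and Janßen [9] study the continuous model with the separation prescribed and the number of facilities maximized. We know of no earlier proof of the conjecture.

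We use the following theorem of Zuckerman [14]: for every $\eta>0$, it is NP-hard to approximate the maximum size $\alpha(G)$ of an independent set in an $n$-node graph within a factor $n^{1-\eta}$. We need only its consequence that every constant factor is NP-hard. Because of this dependence, the result below strengthens [13, Prop. 2.1] but is not a more elementary proof of it.

The construction replaces each edge by a triangular piece of a grid. It was suggested by the tight span [3] of a metric with distances 1 and 2, although no property of tight spans is used.

LEMMA 3.1. *Fix an integer $k\ge1$. From a simple graph $G$ one can construct in polynomial time a connected graph $H$ with unit edge lengths such that, for every $p\ge2$:*

(a) *If $G$ has an independent set of size $p$, then $H$ has $p$ nodes at mutual distances at least $2k$.*

(b) *From $p$ points of $A(H)$ at mutual distances greater than $k+1$, one can find in polynomial time an independent set of $G$ of size at least $p/(k+1)$.*

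*Proof.* Let the nodes of $G$ be $1,\dots,n$, and let $e_1,\dots,e_n$ be the unit vectors of $\mathbb R^n$. Write $i\sim j$ if $i$ and $j$ are equal or adjacent. For $i\sim j$ define the block

$$T_{ij}=\{ae_i+be_j\mid a,b\text{ nonnegative integers},\ a+b\le k\}.$$

The node set of $H$ is the union of the blocks. Join two distinct nodes if they lie in a common block and differ by at most 1 in each coordinate. The graph $H$ has polynomial size. It is connected, since each node can reach the zero vector by lowering its coordinates.

(a) Suppose that $i\not\sim j$. An edge of $H$ changes at most one of the coordinates $z_i,z_j$ of a node $z$, so it changes $z_i-z_j$ by at most 1. This difference equals $k$ at $ke_i$ and $-k$ at $ke_j$. Hence $d(ke_i,ke_j)\ge2k$, and we take the nodes $ke_i$ with $i$ in the independent set.

(b) Give each node $z$ a label $(i,s)$ as follows. Let $z_i$ be a largest coordinate of $z$, let $b$ be its other positive coordinate ($b=0$ if there is none), and put $s=z_i-b$. Then $s\in\{0,\dots,k\}$ and $s+2b\le k$. Lowering the two coordinates together $b$ times leads from $z$ to $se_i$, so

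$$d(z,se_i)\le b\le (k-s)/2.$$

If $i\sim j$, then $d(se_i,se_j)\le s$, as we can transfer one unit at a time from coordinate $i$ to coordinate $j$. Thus two nodes with labels $(i,s)$ and $(j,s)$, where $i\sim j$, are at distance at most

$$(k-s)/2+s+(k-s)/2=k. \tag{3.1}$$

Now move each of the $p$ given points to a nearest node. Each point moves by at most $\frac12$, so the resulting nodes are at mutual distances greater than $k$. At least $p/(k+1)$ of them have the same value of $s$. By (3.1), the first entries of their labels are distinct and pairwise nonadjacent in $G$. □

PROPOSITION 3.2. *For every fixed $\varepsilon$ with $\frac12<\varepsilon\le1$, finding an $\varepsilon$-approximation for the continuous $p$-Maximin problem is NP-hard, even with unit edge lengths.*

*Proof.* Fix $k$ with $2k\varepsilon>k+1$. Given a graph $G$ with $n$ nodes, which we may assume is not complete, construct $H$ as in Lemma 3.1. Compute an $\varepsilon$-approximation on $H$ for each $p=2,\dots,n$. Whenever its value exceeds $k+1$, apply (b), and keep the largest independent set obtained.

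For $p=\alpha(G)$, part (a) shows that the value is at least $2k\varepsilon>k+1$. The set we keep therefore has size at least $\alpha(G)/(k+1)$. This approximates $\alpha(G)$ within a constant factor, which is NP-hard. □

*Remark 3.3.* For $D=A(G)$ and rational edge lengths, Algorithm 2.1 takes time polynomial in $p$ and the size of the graph. To see this, treat the set $X$ of points already chosen as additional nodes. On an edge $(u,v)$ of length $\ell$, the maximum of $d(\,\cdot\,,X)$ is then attained at distance $(\ell+d(v,X)-d(u,X))/2$ from $u$ along the edge. The common denominator of the lengths at most doubles in each iteration. Since $p\le n$ in the reduction above, $\frac12$ is the best constant attainable in such time unless P = NP.

## 4. The continuous $p$-Minimax problem

The farthest point rule gives a 2-approximation for (1.2) [4], [5]. For the discrete model, Hsu and Nemhauser [8] showed that every smaller constant is NP-hard. For the continuous model, Tamir [13, Remark 2.9] noted hardness below $\frac43$ and conjectured it below 2. The companion problem of approximating the number of centers for a given radius is treated by Hartmann and Janßen [7].

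A *hitting set* for a nonempty family $\mathcal F$ of nonempty subsets of a finite set $U$ is a subset of $U$ that meets every member of $\mathcal F$. Finding a smallest one is the set cover problem with the roles of sets and elements exchanged. We use the theorem of Bellare, Goldwasser, Lund, and Russell [1] that approximating this problem within any constant factor is NP-hard.

PROPOSITION 4.1. *For every fixed $\varepsilon$ with $1\le\varepsilon<2$, finding an $\varepsilon$-approximation for the continuous $p$-Minimax problem is NP-hard, even with unit edge lengths.*

*Proof.* Fix a positive integer $k$ with $\varepsilon(k+\frac12)+\frac12<2k$. Given $U$ and $\mathcal F$, introduce a new letter $c_F$ for each $F\in\mathcal F$, and put $F^+=F\cup\{c_F\}$. Call the sets of words $U^k$ and $(F^+)^k$, $F\in\mathcal F$, blocks. The node set of $H$ is their union. Join two words by a unit edge if they lie in a common block and differ in exactly one position. Any two words of a block are within distance $k$, and every block meets $U^k$. Thus $H$ is connected, and it has polynomial size because $k$ is fixed.

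Suppose that there is a hitting set $T$ of size $p$. Every block contains one of the constant words $uu\cdots u$ with $u\in T$. These $p$ words therefore give (1.2) a value of at most $k+\frac12$. Take an $\varepsilon$-approximation and move each of its points to a nearest node. By the choice of $k$, we obtain a set $W$ of at most $p$ words with $d(z,W)<2k$ for every node $z$.

Let $F\in\mathcal F$, and take a path of fewer than $2k$ edges from $c_Fc_F\cdots c_F$ to a word $w\in W$. Some position changes at most once along this path. A word containing $c_F$ lies only in the block $(F^+)^k$, so a change of the letter $c_F$ produces a letter of $F$. Hence $w$ has a letter of $F^+$ in that position. Collect all letters of the words in $W$, and replace each new letter by an element of its associated set. The result is a hitting set of size at most $kp$.

Carry out this procedure for $p=1,\dots,|U|$, and keep the smallest output that is a hitting set. This approximates the minimum within the constant factor $k$, which is NP-hard. □

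## 5. Summary

The $\frac12$ guarantee of the farthest point heuristic follows from one chain of inequalities, once each greedy point in turn has claimed its nearest unclaimed optimal point. This removes all the auxiliary problems from the proof in [13] and is a modest streamlining of the proof in [12].

Using the known hardness of approximating independent set and set cover, we have also shown that the constants $\frac12$ and 2 for the continuous $p$-Maximin and $p$-Minimax problems cannot be improved in polynomial time unless P = NP, even with unit edge lengths.
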